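# Convergence Rates for Forward Regression without Sparse Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sharp rates for forward regression deteriorate with the smallest sparse eigenvalue $\varphi_{\min}$ of the Gram matrix, so one near-duplicate covariate makes them vacuous. This paper bounds the number of selected covariates and the prediction error in terms of a quantity that never exceeds $s_0/\varphi_{\min}$, where $s_0$ is the sparsity. The quantity can be controlled by off-diagonal entries of inverse Gram matrices alone. Forward regression therefore selects $O(s_0)$ covariates and has squared error $O(\sigma^2s_0\log p/n)$ on broad classes of designs with arbitrarily small sparse eigenvalues, using a threshold that does not depend on the design. The bounds are attained up to constants. The bound on model size is false for orthogonal matching pursuit.

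**Keywords:** forward regression, collinearity, sparsity, model selection.

## 1. Introduction

Forward regression builds a linear model one covariate at a time. Each round adds the covariate that most reduces the residual sum of squares, and the procedure halts when no reduction exceeds a threshold. This paper shows that the procedure keeps its sharp convergence rates on many designs that are arbitrarily close to singular.

Such designs are common. Large data sets contain repeated measurements of the same quantity, or values of one process on a fine grid. The smallest sparse eigenvalue then tends to zero as measurement improves or the grid is refined, even though prediction need not become harder.

Early analyses of greedy selection assume irrepresentability [19] or a $\beta$-min condition [20]. The geometric decay bounds of [17, 5, 7] avoid both. They depend on an eigenvalue or a submodularity ratio, and they lose a factor logarithmic in the target accuracy. The closest earlier result is Theorem 1 of Kozbur [13], which has no such factor. Write $\varphi$ for the smallest sparse eigenvalue of order $m+s_0$. That theorem states that $m$ false selections can occur only if
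$$m\le(1+72\times1.783^2\,\varphi^{-5})\,s_0,$$
provided the threshold satisfies $t^{1/2}\ge2\varphi^{-1}\|\mathbb E_n[x_i\varepsilon_i]\|_\infty$. The published version [14] also depends on negative powers of $\varphi$.

The main theorem here removes the need for a lower bound on $\varphi$. A false covariate can inflate the variances of the estimated true coefficients, and it can change the covariances between them. Sparse eigenvalue conditions restrict both effects. It turns out to be enough to restrict the second. The number of false selections is at most a constant times a quantity $\mathscr V$, which is always at most $s_0/\varphi$ and can remain $O(s_0)$ as $\varphi\to0$. Adding noisy copies of covariates, for example, leaves the bound unchanged however accurate the copies are. The threshold need only exceed the noise level by a fixed factor larger than one.

The proof has two ideas. First, the number of rounds is at most an integral, over all larger thresholds, of the excess loss at which the algorithm would have stopped. Second, a near-duplicate of a true covariate can be preferred to the original only if the two differ by an amount comparable to the noise. After such a choice, little of that covariate remains to be explained. The second idea uses the exact selection rule of forward regression.

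A related method is orthogonal matching pursuit, which ranks covariates by their inner product with the residual. Zhang [21] bounds its number of rounds under two-sided sparse eigenvalue conditions, and his treatment of the coefficients scale by scale is a precursor of the first idea above. Theorem 3 shows that the present bound does not hold for that method.

Other work treats strongly correlated designs by different means. Kelner, Koehler, Meka and Moitra [9] analyze greedy methods without condition numbers when the covariates and the outcome are *jointly* walk-summable. That assumption restricts the regression coefficients, and their regression estimator has the slow rate $\sigma^2\sqrt{s_0\log p/n}$. Fast rates are available for preconditioned estimators that are given a dependence graph of small treewidth [10], with no conditioning assumption on the true covariates. A rescaled Lasso handles latent factors with quadratic dependence on $s_0$ [11]. For the ordinary Lasso under strong correlation, see [4, 12]. This paper concerns unmodified forward regression.

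Finally, inference after model selection, as in [3], needs control of both fit and model size. Both are provided below, although that application is not pursued.

## 2. Framework

The data $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^p$, satisfy
$$y_i=x_i'\theta_0+\varepsilon_i .$$
Let $S_0=\operatorname{supp}(\theta_0)$ and $s_0=|S_0|\ge1$. Covariates in $S_0$ are *true* and the others are *false*. Write $X$ for the design matrix, $X_j$ for its columns, and $G=X'X/n$. Equip $\mathbb R^n$ with $\langle a,b\rangle=\mathbb E_n[a_ib_i]=a'b/n$ and the corresponding norm $\|\cdot\|$. Let $P_S$ be the projection onto $\operatorname{span}\{X_j:j\in S\}$, and let $Q_S$ be the complementary projection. Vectors indexed by $S_0$ are padded with zeros when multiplied by $X$.

Set $\ell(\theta)=\|y-X\theta\|^2$ and $\ell(S)=\|Q_Sy\|^2$. The largest gain available from a model $S$ is
$$g(S)=\max_j\,\{\ell(S)-\ell(S\cup\{j\})\}=\max_j\frac{\langle Q_Sy,X_j\rangle^2}{\|Q_SX_j\|^2},$$
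with $0/0=0$. Fix a threshold $t>0$.

> **Algorithm 1: Forward Regression**
>
> **Initialize.** $\hat S=\emptyset$.
>
> **While** $g(\hat S)>t$: add to $\hat S$ any index that attains $g(\hat S)$.
>
> **Return** a least squares estimate $\hat\theta$ supported on $\hat S$.

Write $\hat s=|\hat S|$ and $\hat m=|\hat S\setminus S_0|$. The prediction error norm is $\|X(\hat\theta-\theta_0)\|$.

## 3. Analysis of Forward Regression

The main theorem uses one measure of the design and one of the noise. Let $\Sigma$ be a $p\times p$ positive semidefinite matrix with unit diagonal, and let $\Sigma_T$ denote its principal submatrix on $T$. Put $\varphi_{\min}(s)(\Sigma)=\min_{|T|\le s}\lambda_{\min}(\Sigma_T)$.

Take a list $W=(w_1,\dots,w_m)$ of distinct false covariates, and put $T_i=S_0\cup\{w_1,\dots,w_i\}$. If $\Sigma_{T_m}$ is singular, set $\mathscr V(W)=\infty$. Otherwise let $K_i$ be the $S_0\times S_0$ block of $\Sigma_{T_i}^{-1}$. Up to scale, $K_i$ is the usual covariance matrix of the estimated true coefficients in the model $T_i$.

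Using $\Sigma$, regress covariate $w_i$ on the covariates in $T_{i-1}$. Let $z_i\in\mathbb R^{S_0}$ be the coefficients on the true covariates, divided by the residual standard deviation. Block inversion gives
$$K_i=K_{i-1}+z_iz_i'.$$
Define $\mathscr V(W)$ as the minimum of $\sum_{j\in S_0}d_j$ over all $d\in\mathbb R^{S_0}$ and $I\subseteq\{1,\dots,m\}$ such that
$$K_0+\sum_{i\notin I}z_iz_i'\preceq\operatorname{diag}(d),\tag{3.1}$$
$$\sum_{l\in S_0\setminus\{j\}}\Big|\sum_{i\in I,\ i\le h}z_{ij}z_{il}\Big|\le d_j\qquad\text{for all }j\in S_0,\ h\le m.\tag{3.2}$$
The covariates in $I$ are thus charged only for their off-diagonal effect. Let $\mathscr V(m)(\Sigma)$ be the maximum of $\mathscr V(W)$ over lists of length at most $m$. Since $d_j\ge[K_0]_{jj}\ge1$, it is at least $s_0$.

The noise level is
$$\tau(m)=\max\big\{\|P_T\varepsilon\|^2/|T|:\ T\supseteq S_0,\ |T|\le m+s_0\big\}.$$

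**Theorem 1.** *Suppose $\|X_j\|=1$ for all $j$. Algorithm 1 satisfies*
$$\|X(\hat\theta-\theta_0)\|\le\sqrt{(\hat m+s_0)\,\tau(\hat m)}+13\sqrt{t\,\mathscr V(\hat m)(G)}.$$
*For each $c>1$ there is a constant $C(c)$, depending on $c$ alone, such that every integer $0\le m\le\hat m$ with $t\ge c\,\tau(m)$ satisfies*
$$m\le C(c)\,\mathscr V(m)(G).$$

The theorem is deterministic. To apply it, find an integer $M>C(c)\mathscr V(M)(G)$ with $t\ge c\tau(M)$. Then $\hat m<M$, so $\hat s=O(\mathscr V(M)(G))$ and the squared prediction error is $O(t\,\mathscr V(M)(G))$. The next result evaluates $\mathscr V$.

**Proposition 1.** *Suppose $\varphi_{\min}(m+s_0)(\Sigma)>0$, and write $\mathscr V=\mathscr V(m)(\Sigma)$.*

*(a) [Sparse eigenvalues] $\mathscr V\le s_0/\varphi_{\min}(m+s_0)(\Sigma)$.*

*(b) [Off-diagonal entries] $\mathscr V\le s_0+2\sum_{j\in S_0}\kappa_j$, where*
$$\kappa_j=\max_{T\supseteq S_0,\ |T|\le m+s_0}\ \sum_{l\in S_0\setminus\{j\}}\big|[\Sigma_T^{-1}]_{jl}\big|.$$

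*(c) [Noisy copies] Let a set of base covariates, including the true ones, have correlation matrix $\Sigma^0$. Suppose every other covariate is a multiple of a base covariate plus an error. Suppose the errors have arbitrary positive variances and are uncorrelated with each other and with the base covariates. Then $\mathscr V\le s_0/\varphi_{\min}(m+s_0)(\Sigma^0)$.*

*(d) [Walk-summable designs] If $\operatorname{diag}(\omega)\Sigma^{-1}\operatorname{diag}(\omega)$ is diagonally dominant for some positive vector $\omega$, then $\mathscr V\le3\operatorname{tr}(\Sigma_{S_0}^{-1})$.*

The bounds in (b)–(d) do not involve the sparse eigenvalues of $\Sigma$. The bound in (d) involves only the true covariates. Its hypothesis holds for all walk-summable Gaussian models, including all models on trees and all models with nonnegative partial correlations [16, 9].

For example, let $\Sigma_{jl}=\varrho^{|j-l|}$ with $0<\varrho<1$, and let the true covariates have pairwise correlations at most $1/2$. The tridiagonal matrix $\Sigma_{S_0}^{-1}$ has diagonal entries at most $5/3$. Hence $\mathscr V\le5s_0$ for every $m$ and $\varrho$, while $\varphi_{\min}(2)(\Sigma)=1-\varrho$.

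The proof also gives Theorem 1 of [13] with better explicit constants. Write $\varphi_m=\varphi_{\min}(m+s_0)(G)$. Under the respective hypotheses of Theorem 1,
$$\|X(\hat\theta-\theta_0)\|\le\sqrt{(\hat m+s_0)\tau(\hat m)}+\sqrt{ts_0/\varphi_{\hat m}},\qquad m\le\frac{1+4c/\varphi_m}{c-1}\,s_0.\tag{3.3}$$
Since $\tau(m)\le\|\mathbb E_n[x_i\varepsilon_i]\|_\infty^2/\varphi_m$, the threshold condition of [13] allows $c=4$ and yields $m\le6s_0/\varphi_m$.

No value $c<1$ is admissible. If the design is orthonormal and $\langle X_j,\varepsilon\rangle^2=\tau$ for all $j$, then $\tau(m)=\tau$ and $\mathscr V=s_0$. Any $t<\tau$ then selects every false covariate.

When $p>n$, structure such as (c) or (d) belongs to the population covariance and not to $G$. The following conditions cover that case. All parameters may depend on $n$, except the constants $c$ and $A$.

**Condition 1** [*Model*]. The $x_i$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $X$. Also $p\to\infty$.

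**Condition 2** [*Design*]. There are sequences $M_n$ and $V_n$ with $\mathscr V(M_n)(\Sigma)\le V_n=o(M_n)$ and $\rho_n:=n/(V_n\log p)\to\infty$.

**Condition 3** [*Threshold and Signal*]. For some $c>1$ and $A\ge0$,
$$2c\,\sigma^2\log p/n\le t=O(\sigma^2\log p/n),\qquad\theta_0'\Sigma\theta_0\le\sigma^2\rho_n^A.$$

**Theorem 2.** *Under Conditions 1–3, with probability $1-o(1)$,*
$$\hat s=O(V_n),\qquad\|X(\hat\theta-\theta_0)\|^2+(\hat\theta-\theta_0)'\Sigma(\hat\theta-\theta_0)=O(\sigma^2V_n\log p/n).$$

Whenever Proposition 1 gives $V_n=O(s_0)$, these are the rates known for well-conditioned designs, however quickly the sparse eigenvalues vanish. The threshold may be any fixed multiple, greater than one, of the risk inflation threshold of [8]. The signal condition allows any bounded signal-to-noise ratio. If $V_n\log p\le n^{1-a}$ for some $a>0$, it allows any ratio polynomial in $n$.

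The last theorem shows that the bounds are attained, and that they depend on the selection rule. Orthogonal matching pursuit is the variant of Algorithm 1 that adds a maximizer of $|\langle Q_Sy,X_j\rangle|$.

**Theorem 3.** *There are data sets with $\varepsilon=0$ and $\|X_j\|=1$ that have the following properties, where $V=\mathscr V(p)(G)$.*

*(a) For any prescribed $t>0$ and positive definite correlation matrix $G_{S_0}$, Algorithm 1 has $\hat m\ge\lfloor V/(4\pi)\rfloor$ and $\|X(\hat\theta-\theta_0)\|^2\ge tV/(2\pi)$.*

*(b) For any prescribed integer $M\ge1$, one has $s_0=2$ and $V\le8$, but orthogonal matching pursuit selects more than $M$ false covariates before its residual vanishes.*

On the data in (b), Theorem 1 bounds the number of rounds of forward regression by an absolute constant, for every $t>0$.

## 4. Proof of Theorem 1

The proof has seven steps. Step 1 bounds the number of rounds by an integral. Step 2 splits the integrand across the true covariates. Step 3 bounds the prediction error. Steps 4–6 bound the integral, and Step 7 concludes.

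Steps 1–6 are carried out in a setting that also covers Theorem 2. Fix $k\le\hat s$. Let $\hat S_r$ be the working model after round $r\le k$, and let $g_r=g(\hat S_{r-1})>t$ be the gain in that round. Let $W=(w_1,\dots,w_m)$ list the false covariates of $\hat S_k$ in order of selection. Put
$$T=T_m,\qquad N=\|P_T\varepsilon\|^2=\ell(\theta_0)-\ell(T).$$
Let $\Sigma$ have unit diagonal, with $\Sigma_T$ positive definite and
$$\tfrac14\Sigma_T\preceq G_T\preceq4\Sigma_T.\tag{4.1}$$
The columns of $X$ need not be normalized. Compute the $z_i$ and $V=\mathscr V(W)$ from $\Sigma$, and fix a pair $(d,I)$ that attains $V$.

### Step 1

This step bounds $k$ by an integral. Let $\underline g_r=\min(g_1,\dots,g_r)$, with $\underline g_0=\infty$, and let $J_r=[\underline g_r,\underline g_{r-1})$. These intervals are disjoint subsets of $(t,\infty)$, and $u\in J_r$ implies $g_r\le u$. Summation by parts gives
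$$k\le\sum_{r=1}^k\frac{g_r}{\underline g_r}=\sum_{r=1}^k\big(\ell(\hat S_{r-1})-\ell(\hat S_k)\big)\int_{J_r}\frac{du}{u^2}.$$
Since $\ell(\hat S_k)\ge\ell(T)=\ell(\theta_0)-N$,
$$k\le\frac Nt+\sum_{r=1}^k\int_{J_r}\big(\ell(\hat S_{r-1})-\ell(\theta_0)\big)\frac{du}{u^2}.\tag{4.2}$$

The integrand is handled by a comparison of the kind used in [2, 5]. Suppose $g(S)\le u$ and $\operatorname{supp}(\theta)\subseteq S\cup S_0$. Expand $\ell(\theta)\ge\|Q_S(y-X\theta)\|^2$ and use $|\langle Q_Sy,X_j\rangle|\le\sqrt u\,\|Q_SX_j\|$. This gives
$$\ell(S)-\ell(\theta)\le2\sqrt u\sum_{j\in S_0\setminus S}|\theta_j|\,\|Q_SX_j\|-\|Q_SX\theta\|^2.\tag{4.3}$$

### Step 2

This step summarizes the effect of the false selections by one number for each true covariate. Give $\operatorname{span}\{X_j:j\in T\}$ a second inner product, defined by $\langle X_j,X_l\rangle_\Sigma=\Sigma_{jl}$. By (4.1), the two norms differ by a factor of at most two. By the definition of $z_i$, a positive multiple of $X_{w_i}$ equals
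$$Xz_i+q_i+(\text{a linear combination of }X_{w_1},\dots,X_{w_{i-1}}),\tag{4.4}$$
where $q_i$ has $\Sigma$-norm one and is $\Sigma$-orthogonal to the covariates in $T_{i-1}$. In particular, the $q_i$ are $\Sigma$-orthonormal.

Let $S$ be a working model that contains $h$ false covariates. For $j\in S_0$, put
$$\gamma_j=\sum_{i\in I,\ i\le h}z_{ij}^2,\qquad D_j=2d_j+\gamma_j.$$
Each $D_j$ is nondecreasing along the path of the algorithm. The claim is that, for $\operatorname{supp}(\theta)\subseteq S\cup S_0$ and $j\in S_0$,
$$\|Q_SX\theta\|^2\ge\sum_{l\in S_0\setminus S}\frac{\theta_l^2}{4D_l},\qquad\|Q_SX_j\|\le\frac2{\sqrt{D_j}}+\frac{6d_j}{D_j}.\tag{4.5}$$

For the first inequality, (3.2) and diagonal dominance give $\sum_{i\in I,i\le h}z_iz_i'\preceq\operatorname{diag}(\gamma+d)$. With (3.1), this gives $K_h\preceq\operatorname{diag}(D)$. Let $U=S_0\setminus S$. The squared $\Sigma$-distance from $X\theta$ to the span of the covariates in $S$ is
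$$\theta_U'([K_h]_U)^{-1}\theta_U\ge\sum_{l\in U}\theta_l^2/D_l.$$
Now apply (4.1).

For the second inequality, (4.4) gives $Q_SXz_i=-Q_Sq_i$ for $i\le h$. Hence the vector $v=\sum_{i\in I,i\le h}z_{ij}z_i$ satisfies $\|Q_SXv\|\le2\sqrt{\gamma_j}$. Its $j$th entry is $\gamma_j$, and by (3.2) its other entries have absolute sum at most $d_j$. Since $\|X_l\|\le2$ for $l\in S_0$,
$$\gamma_j\|Q_SX_j\|\le2\sqrt{\gamma_j}+2d_j.$$
Adding $2d_j\|Q_SX_j\|\le4d_j$ proves the claim.

Combining (4.3) and (4.5), whenever $g(S)\le u$,
$$\ell(S)-\ell(\theta)\le\sum_{j\in S_0\setminus S}f_j,\qquad f_j=2\sqrt u\,|\theta_j|\,\|Q_SX_j\|-\frac{\theta_j^2}{4D_j}.\tag{4.6}$$

### Step 3

This step bounds the prediction error. Maximize $f_j$ over $\theta_j$, and use (4.5), $D_j\ge2d_j$ and $d_j\ge1$:
$$f_j\le4uD_j\|Q_SX_j\|^2\le4(2+\sqrt{18})^2ud_j\le169\,ud_j.$$
Thus every working model $S$ satisfies
$$\ell(S)-\ell(S\cup S_0)\le169\,g(S)\,V.\tag{4.7}$$
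If $k=\hat s$, then $g(\hat S)\le t$ and $X(\hat\theta-\theta_0)=P_T\varepsilon-(P_T-P_{\hat S})y$. The last vector has squared norm $\ell(\hat S)-\ell(T)$. Therefore
$$\|X(\hat\theta-\theta_0)\|\le\sqrt N+13\sqrt{tV}.\tag{4.8}$$

### Step 4

This step isolates the true covariates that the working model almost reproduces. Insert (4.6), with $\theta=\theta_0$, into (4.2). For $j\in S_0\setminus\hat S_{r-1}$, call $\int_{J_r}f_j\,u^{-2}du$ the *cost* of $j$ in round $r$. All quantities are evaluated at the start of the round. Then $k$ is at most $N/t$ plus the total cost. Costs may be negative, and Step 6 uses this.

Fix $\Lambda\ge576$. Call an unselected true covariate $j$ *shadowed* if $\sqrt{D_j}>\Lambda d_j$.

If $j$ is not shadowed, (4.5) gives $\|Q_SX_j\|\le3\Lambda d_j/D_j$. Since $d_j/D_j\le1$,
$$f_j\le\Big(6\Lambda|\theta_{0j}|\sqrt u-\frac{\theta_{0j}^2}{4d_j}\Big)_+.$$
For $\alpha,\beta>0$, direct integration gives
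$$\int_0^\infty(2\alpha\sqrt u-\beta)_+\frac{du}{u^2}=\frac{4\alpha^2}{\beta}.\tag{4.9}$$
So the rounds in which $j$ is not shadowed cost at most $144\Lambda^2d_j$. The sum over $j$ is $144\Lambda^2V$.

If $j$ is shadowed, put $b_j=|\theta_{0j}|/\sqrt{D_j}$. Then (4.5) gives
$$\|Q_SX_j\|\le3/\sqrt{D_j},\qquad f_j\le6b_j\sqrt u-b_j^2/4.\tag{4.10}$$
If the round selects $w_i$ with $i\in I$, put $a_j=|z_{ij}|/\sqrt{D_j}$. Otherwise put $a_j=0$. The round multiplies $D_j$ by $1+a_j^2$. In the first case, (3.2) at $h=i-1$ and $h=i$ gives $|z_{ij}|\sum_{l\ne j}|z_{il}|\le2d_j$, so
$$a_j\sum_{l\ne j}|z_{il}|\le2/\Lambda.\tag{4.11}$$

Call the round a *jump* for a shadowed $j$ if $a_j^2>1/\Lambda$. Two facts follow from (4.11).

1. A round is a jump for at most one covariate. If it is a jump for $j$, then every other shadowed $l$ has $a_l\le|z_{il}|/\Lambda\le2\Lambda^{-3/2}$.
2. In each round, the sum of $a_j^2$ over the shadowed covariates that do not jump is at most $3/\Lambda$. If $a_j$ is the largest of these values, the sum is at most $a_j^2+a_j\sum_{l\ne j}|z_{il}|$.

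### Step 5

This step shows that a jump must be large when the noise is small. Suppose round $r$ starts from $S$ and selects $w_i$. Define
$$\delta'=\frac{|\langle Q_Sy,q_i\rangle|}{\sqrt{g_r}},\qquad\delta''=\frac{|\langle Q_SXz_i,q_i\rangle|}{\|Q_SXz_i\|},\qquad\delta_r=\delta'+\delta'',$$
again with $0/0=0$. The claim is that, if the round is a jump for $j$, then
$$(1+a_j^2)^{-1/2}\le64\,\delta_r.\tag{4.12}$$

Put $\alpha=|z_{ij}|\,\|Q_SX_j\|$ and $\beta=\sum_{l\ne j}|z_{il}|\,\|Q_SX_l\|$. By (4.10), (4.11) and $\|X_l\|\le2$,
$$\alpha\le3a_j,\qquad\alpha\beta\le12/\Lambda,\qquad\beta^2\le16/\Lambda.$$
By (4.4), $Q_SX_{w_i}$ is a multiple of $Q_S(Xz_i+q_i)$. The gain of $w_i$ equals $g_r$, and no true covariate has a larger gain. Therefore
$$\|Q_S(Xz_i+q_i)\|=\frac{|\langle Q_Sy,Xz_i+q_i\rangle|}{\sqrt{g_r}}\le\alpha+\beta+\delta'.$$

For a lower bound, note that $\alpha^2-2\alpha\beta\le\|Q_SXz_i\|^2\le(\alpha+\beta)^2$. Also $\|Q_Sq_i\|\ge1/2$, by (4.1) and $S\subseteq T_{i-1}$. Hence
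$$\|Q_S(Xz_i+q_i)\|^2\ge\alpha^2-2\alpha\beta-2(\alpha+\beta)\delta''+\tfrac14.$$
When the two bounds are compared, the terms $\alpha^2$ cancel and leave
$$\tfrac14\le4\alpha\beta+\beta^2+2(\alpha+\beta)\delta_r+\delta_r^2.$$
Since $4\alpha\beta+\beta^2\le64/\Lambda<1/8$, it follows that $(1+\alpha+\beta)\delta_r\ge1/16$. Finally, $1+\alpha+\beta\le2+3a_j\le4(1+a_j^2)^{1/2}$. This proves (4.12).

### Step 6

This step bounds the cost of the shadowed covariates. Fix $\eta\in[0,2^{-14}]$. Let $B$ be the set of rounds that select a false covariate and have
$$\delta_r>\sqrt{\Lambda t/g_r}+\eta.$$

The rounds in which a given $j$ is shadowed are consecutive. Divide them into blocks from left to right. A block ends at a jump for $j$, or when the sum of $a_j^2$ over its rounds reaches one, or when the rounds run out, whichever comes first.

Consider a block with last round $r$, and let $b$ be the value of $b_j$ at the start of round $r$. The earlier rounds of the block multiply $D_j$ by a factor less than $e$. So $b\le b_j\le2b$ throughout the block, and (4.10) gives $f_j\le12b\sqrt u-b^2/4$.

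The intervals belonging to the block have union $[\lambda_2^{-2},\lambda_1^{-2})$, where $0\le\lambda_1\le\lambda_2=\underline g_r^{-1/2}$. The cost of the block is therefore at most
$$b(\lambda_2-\lambda_1)\Big(24-\frac{b(\lambda_1+\lambda_2)}4\Big)\le576.$$
It can be positive only if $b\lambda_2<96$, which implies
$$b<96\sqrt{g_r}.\tag{4.13}$$

Put $b_*=2^{14}\sqrt{\Lambda t}$. Sort the blocks of positive cost, over all $j$, into four groups. Each block goes in the first group that fits.

* *Blocks with $b\le b_*$.* For each $j$, their total cost is at most $\int_t^\infty12b_*u^{-3/2}du=24\cdot2^{14}\sqrt\Lambda$.
* *Blocks that do not end with a jump.* By fact 2 of Step 4, there are at most $s_0+3k/\Lambda$ of them.
* *Blocks that end with a jump in $B$.* By fact 1 of Step 4, there are at most $|B|$ of them.
* *The remaining blocks.* These have $b>b_*$ and end with a jump outside $B$.

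By (4.12) and (4.13), the value of $b_j$ after a block in the last group is at most
$$64\,\delta_rb\le64\cdot96\sqrt{\Lambda t}+64\eta b\le\max(b_*,\sqrt\eta\,b).$$
Now $b_j$ is nonincreasing, $b_j^2\le\theta_{0j}^2/d_j$, and $b_*^2\ge t$. So the number of blocks in the last group that belong to $j$ is at most
$$1+\frac{\log\big(1+\theta_{0j}^2/(d_jt)\big)}{\log(1/\eta)},$$
where the fraction is zero if $\eta=0$.

Condition (3.1) gives $\operatorname{diag}(d)\succeq\Sigma_{S_0}^{-1}$, so $\sum_j\theta_{0j}^2/d_j\le\theta_0'\Sigma\theta_0$. Sum over $j$ using Jensen's inequality, add the cost found in Step 4, and use $s_0\le V$. For an absolute constant $C_0$, this yields
$$k\le\frac Nt+C_0\left\{\Lambda^2V+\frac k\Lambda+|B|+s_0\,\frac{\log\big(1+\theta_0'\Sigma\theta_0/(s_0t)\big)}{\log(1/\eta)}\right\}.\tag{4.14}$$

### Step 7

This step specializes to $\Sigma=G$. If the relevant value of $\mathscr V$ is infinite, there is nothing to prove. Otherwise $G_T$ is invertible and (4.1) holds. The first statement of the theorem is (4.8), since $N\le(\hat m+s_0)\tau(\hat m)$.

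For the second statement, assume $m\ge1$. Let $k\ge m$ be the round in which the $m$th false covariate is selected, and take $\eta=0$. Each $q_i$ is now orthogonal to the covariates in $T_{i-1}$. Hence $\delta''=0$ and $\langle Q_Sy,q_i\rangle=\langle\varepsilon,q_i\rangle$. Bessel's inequality gives $\sum_i\langle\varepsilon,q_i\rangle^2\le N$, so $|B|\le N/(\Lambda t)$.

The threshold condition gives $N\le(m+s_0)\tau(m)\le(k+V)t/c$. Thus (4.14) becomes
$$k\le\Big(1+\frac{C_0}\Lambda\Big)\frac{k+V}c+\frac{C_0k}\Lambda+C_0\Lambda^2V.$$
Choose $\Lambda$, depending only on $c$, so that the coefficient of $k$ on the right is less than one. Then $m\le k\le C(c)V\le C(c)\mathscr V(m)(G)$. This proves Theorem 1.

To obtain (3.3), replace (4.5) by $\|Q_SX_j\|\le1$ and $\|Q_SX\theta\|^2\ge\varphi_m\sum_{j\in S_0\setminus S}\theta_j^2$. The right side of (4.3) is then at most
$$\sum_{j\in S_0}\big(2\sqrt u\,|\theta_j|-\varphi_m\theta_j^2\big)_+\le s_0u/\varphi_m.$$
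The argument of Step 3 gives the first bound in (3.3). Equations (4.2) and (4.9) give $m\le(m+s_0)/c+4s_0/\varphi_m$, which is the second. ∎

## 5. Proof of Proposition 1 and Theorems 2 and 3

### Proof of Proposition 1

(a) Take $I=\emptyset$ and $d_j=1/\varphi_{\min}(m+s_0)(\Sigma)$.

(b) Let $I$ be the whole list and $d_j=1+2\kappa_j$. The identity $K_0\Sigma_{S_0}=\mathrm{Id}$ gives $[K_0]_{jj}\le1+\kappa_j$. So $\operatorname{diag}(d)-K_0$ is diagonally dominant, and (3.1) holds. The left side of (3.2) is an off-diagonal absolute row sum of $K_h-K_0$, and so is at most $2\kappa_j$.

(c) Let $I$ index the copies of true covariates. If $w_i$ is a copy of $j\in S_0$, its regression residual on $T_{i-1}$ is its own error. So $z_i$ is supported on $\{j\}$, and the left side of (3.2) vanishes.

These copies add only their errors to the span of the true covariates, and those errors are orthogonal to all other covariates. Deleting the copies from the list therefore leaves $z_i$ unchanged for $i\notin I$. Hence the left side of (3.1) is the inverse of the residual covariance matrix of the true covariates given the rest of the list.

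That covariance matrix can only decrease if each remaining copy is replaced by its base covariate together with its error. The errors can then be dropped, which leaves at most $m$ false base covariates. So the covariance matrix is at least $\varphi_{\min}(m+s_0)(\Sigma^0)\,\mathrm{Id}$, and (3.1) holds with $d_j=1/\varphi_{\min}(m+s_0)(\Sigma^0)$.

(d) Let $\Omega^{(i)}$ have entries $\omega_a\omega_b[\Sigma_{T_i}^{-1}]_{ab}$. It is a Schur complement of a diagonally dominant matrix, and so is diagonally dominant. For $j\in S_0$, put
$$\mu_j(i)=\Omega^{(i)}_{jj}-\sum_{h\le i}|\Omega^{(i)}_{jw_h}|\ge0.$$
Fix $i$, and write $\Omega=\Omega^{(i)}$ and $w=w_i$. Then $\Omega^{(i-1)}_{ab}=\Omega_{ab}-\Omega_{aw}\Omega_{wb}/\Omega_{ww}$. In particular, $\Omega_{jw}\Omega_{wl}/\Omega_{ww}=\omega_j\omega_lz_{ij}z_{il}$ for $j,l\in S_0$. The triangle inequality and dominance in row $w$ give
$$\mu_j(i-1)-\mu_j(i)\ge\frac{|\Omega_{jw}|}{\Omega_{ww}}\Big(\Omega_{ww}-|\Omega_{wj}|-\sum_{h<i}|\Omega_{ww_h}|\Big)\ge\sum_{l\in S_0\setminus\{j\}}\omega_j\omega_l|z_{ij}z_{il}|.$$
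Since $\mu_j(0)=\omega_j^2[K_0]_{jj}$, summing over $i$ gives
$$\sum_i\sum_{l\ne j}\frac{\omega_l}{\omega_j}|z_{ij}z_{il}|\le[K_0]_{jj}.$$
Sum over $j$ and use $\omega_l/\omega_j+\omega_j/\omega_l\ge2$ to get $\sum_j\sum_i\sum_{l\ne j}|z_{ij}z_{il}|\le\operatorname{tr}K_0$.

Dominance of $\Omega^{(0)}$ also shows that $K_0$ is at most twice its diagonal part in the semidefinite order. So (3.1) and (3.2) hold with $I$ the whole list and $d_j=2[K_0]_{jj}+\sum_i\sum_{l\ne j}|z_{ij}z_{il}|$. These $d_j$ sum to at most $3\operatorname{tr}K_0$. ∎

### Proof of Theorem 2

Two standard bounds are used.

* $\mathrm P(\chi^2_\nu>\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ for $x>0$ [15].
* The singular values of a standard Gaussian $n\times\nu$ matrix, $\nu\le n$, all lie within $\sqrt\nu+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [6].

Let $k=\lceil LV_n\rceil$, where the constant $L\ge1$ is chosen below. Then $s_0\le k$ and $k\log p=o(n)$, and $k\le M_n$ for large $n$.

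Fix a nonrandom sequence of at most $k$ distinct covariates, and define $T$, $N$, $z_i$ and $q_i$ from it as in Section 4. Let $S$ be the set of covariates that precede $w_i$ in the sequence. The vector $q_i$ holds the standardized population residuals of $w_i$ on $T_{i-1}$. It is therefore standard Gaussian in $\mathbb R^n$, and independent of $\varepsilon$ and the columns in $T_{i-1}$. Those variables determine $Q_Sy$, $Q_SXz_i$ and the earlier $q_h$.

Let $\xi_i$ and $\xi_i'$ be $\sqrt n$ times the inner products of $q_i$ with unit vectors in the directions of $Q_Sy$ and $Q_SXz_i$. If a direction vanishes, use a fixed unit vector. Each of the sequences $(\xi_i)$ and $(\xi_i')$ consists of independent standard normal variables. Also $nN/\sigma^2\sim\chi^2_{|T|}$, with $|T|\le2k$.

There are at most $2p^k$ sequences. Apply the first bound with $x=k(\log p+\sqrt{\log p})$ and the second with $x=\sqrt n/4$. With probability $1-o(1)$, $\|\varepsilon\|^2\le2\sigma^2$, and every sequence satisfies (4.1) and
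$$\max\Big\{\frac{nN}{\sigma^2},\ \sum_i\xi_i^2,\ \sum_i\xi_i'^2\Big\}\le(2+o(1))\,k\log p.\tag{5.1}$$

On this event, suppose $\hat s\ge k$, and apply Section 4 to the first $k$ rounds. Here $V\le V_n$. By (4.7), the model $S$ at the start of round $r$ has $\ell(S)\le2\sigma^2+169g_rV_n$. If the round selects $w_i$ and $\xi_i^2+\xi_i'^2\le\Lambda\log p$, then
$$\delta_r\le\sqrt{\frac{\Lambda\log p}n}\Big(\sqrt{\ell(S)/g_r}+1\Big)\le\sqrt{\Lambda t/g_r}+14\sqrt{\Lambda/\rho_n}.$$
Take $\eta=14\sqrt{\Lambda/\rho_n}$, which tends to zero for fixed $\Lambda$. Then (5.1) gives $|B|\le5k/\Lambda$ and $N/t\le(1/c+o(1))k$.

By Condition 3, $\theta_0'\Sigma\theta_0/(s_0t)\le\rho_n^{A+1}V_n/s_0$. Hence
$$s_0\log\big(1+\theta_0'\Sigma\theta_0/(s_0t)\big)\le(A+1)s_0\log\rho_n+V_n,$$
while $\log(1/\eta)=(\tfrac12+o(1))\log\rho_n$. For large $n$, (4.14) therefore gives
$$k\le\Big(\frac1c+\frac{6C_0}\Lambda+o(1)\Big)k+C_0(\Lambda^2+2A+3)V_n.$$
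Choose $\Lambda$ with $1/c+6C_0/\Lambda<1$, and then choose $L$ large. The last display then fails for large $n$, so $\hat s<k$.

The complete path of the algorithm is consequently one of the sequences covered by (5.1). The in-sample bound follows from (4.8), and the population bound follows from (4.1). ∎

### Proof of Theorem 3

(a) The construction spreads the signal over many weak decoys, as in the lower bound for greedy selection in [1]. Let $\Gamma$ be the prescribed matrix, and let $\nu\in\{-1,1\}^{s_0}$ maximize $R=\nu'\Gamma^{-1}\nu$. Nesterov's theorem [18], in its dual form, states that
$$\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq\Gamma^{-1}\}\le\tfrac\pi2R.$$

Put $\theta_0=\sqrt t\,\Gamma^{-1}\nu$. No entry of $\theta_0$ vanishes, since otherwise changing that sign of $\nu$ would increase $R$. Then $y=X\theta_0$ satisfies $\|y\|^2=tR$ and $\langle y,X_j\rangle^2=t$ for $j\in S_0$.

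Let $e_0=y/\|y\|$ and $M=\lfloor R/4\rfloor$. Let $e_1,\dots,e_M$ be orthonormal and orthogonal to the true covariates. Take as false covariates the normalizations of $M^{-1/2}e_0+e_i$, with none if $M=0$. In any list, $z_i=M^{-1/2}\theta_0/\|y\|$. So
$$\sum_iz_iz_i'\preceq\frac{\theta_0\theta_0'}{\theta_0'\Gamma\theta_0}\preceq\Gamma^{-1},$$
and the choice $I=\emptyset$ gives $V\le\pi R$.

Suppose $S$ consists of $r$ false covariates, and put $\mu=\|Q_Se_0\|^2$. Then $\mu=1/(1+r/M)$, with $\mu=1$ if $r=0$, and $\ell(S)=tR\mu$. If $r<M$, one more false covariate has gain greater than $tR/(4M)\ge t$. A true covariate has gain
$$\frac{t\mu^2}{1-(1-\mu)/R}\le t\mu\le t.$$
The algorithm therefore selects all $M$ false covariates and stops. Its squared error is at least $tR/2$.

(b) Let $X_1,X_2,e_1,\dots,e_{2M}$ be orthonormal, and let $y=X_1+X_2/2$. Choose $a\ge4$ with $a^2>2M$. The false covariates are $e_1,\dots,e_M$ and the normalization of
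$$w=aX_1+\frac2aX_2+\frac1{\sqrt{2M}}\sum_{i=1}^{2M}e_i.$$

Put $\zeta=(a,2/a)'$. The list $(e_1,\dots,e_M,w)$ gives $\sum_iz_iz_i'=2\zeta\zeta'$. This total equals $K_{M+1}-K_0$, so it does not depend on the order. Every partial sum, for every list, is therefore a multiple of $\zeta\zeta'$ with coefficient in $[0,2]$. Taking $I$ to be the whole list and $d=(4,4)$ shows that $V\le8$.

Orthogonal matching pursuit first selects $w$, because
$$\frac{\langle y,w\rangle^2}{\|w\|^2}=\frac{a^2+2+a^{-2}}{a^2+1+4a^{-2}}>1.$$
The residual is then $y-\lambda w$, where $\lambda=(a+a^{-1})/\|w\|^2<1/a$. Its absolute inner product is at most $4a^{-4}$ with $X_1$, at most $1/4$ with each $e_i$, and at least $3/8$ with $X_2$. So $X_2$ is selected next.

From then on, as long as $X_1$ is unselected, the residual is a positive multiple of $\|\bar e\|^2X_1-a\bar e$. Here $\bar e$ is $(2M)^{-1/2}$ times the sum of those $e_i$, $i\le2M$, that are not in the model. Since $\|\bar e\|^2\le1<a/\sqrt{2M}$, all of $e_1,\dots,e_M$ are selected before $X_1$. ∎

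## 6. Conclusion

Sharp rates for forward regression do not require sparse eigenvalues bounded away from zero. Model size and prediction error are governed by $\mathscr V$, which ignores collinearity that inflates the variance of only one true coefficient at a time. The bounds imply the earlier sparse eigenvalue bounds and are attained up to constants. The constant $C(c)$ has not been optimized. Extending Theorem 2 beyond Gaussian data is left open.

## References

[1] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. *ICML*, 2016.

[2] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94, 2008.

[3] A. Belloni, V. Chernozhukov and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 81:608–650, 2014.

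[4] A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23:552–581, 2017.

[5] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[7] E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 46:3539–3568, 2018.

[8] D. Foster and E. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 22:1947–1975, 1994.

[9] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020. arXiv:1905.01282.

[10] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021. arXiv:2106.09207.

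[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024. arXiv:2402.15409.

[12] V. Koltchinskii and S. Minsker. $L_1$-penalization in functional linear regression with subgaussian design. *J. Éc. polytech. Math.*, 1:269–330, 2014.

[13] D. Kozbur. Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000, 2017.

[14] D. Kozbur. Analysis of testing-based forward model selection. *Econometrica*, 88:2147–2173, 2020.

[15] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338, 2000.

[16] D. Malioutov, J. Johnson and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.*, 7:2031–2064, 2006.

[17] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24:227–234, 1995.

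[18] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9:141–160, 1998.

[19] J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50:2231–2242, 2004.

[20] H. Wang. Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.*, 104:1512–1524, 2009.

[21] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57:6215–6221, 2011.
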